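# Resource Allocation with Carry-Over: The Minimax Regret Is $\sqrt{K\log\log n}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the resource allocation problem of Lattimore, Crammer and Szepesvári, one unit of resource is divided among $K$ jobs in each of $n$ time-steps, and a job completes with a probability that grows linearly up to an unknown cut-off. Their minimax lower bound of order $\sqrt{nK}$ uses cut-offs in $[1,2]$. We determine how far the regret falls when unspent resource may be kept for later. With a store of any fixed capacity below one unit, the minimax regret on these instances remains $\Theta(\sqrt{nK})$. With capacity one it is $\Theta(\sqrt{K\log\log n})$ for $n$ large relative to $K$. The lower bound holds even if the whole budget is available in advance. The same rate applies to all cut-offs in $[1,\infty]$ when the store is unlimited. It also occurs in the original model, with no store, when the cut-offs lie just below the budget.

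## 1 INTRODUCTION

A learner receives one unit of resource in each of $n$ time-steps and shares it among $K$ recurring jobs. If job $k$ receives $M_{k,t}$ in time-step $t$, it completes with probability
$$\min\{1,\,M_{k,t}/\nu_k\},$$
where the cut-off $\nu_k$ is unknown. The learner sees which jobs complete and wants as many completions as possible.

This model is due to Lattimore et al. (2014). They observed that outcomes become almost deterministic as the allocation approaches the cut-off, which allows very fast learning. They proved a problem-dependent regret bound of $O(\log^2 n)$ and a minimax lower bound of $\Omega(\sqrt{nK})$. Dagan and Crammer (2018) improved the first bound to $O(\log n)$ and showed that this order is necessary on a family of instances with several fully allocated jobs.

The $\sqrt{nK}$ bound comes from the scarce regime, where no cut-off is below the budget. There the problem looks like an ordinary $K$-armed bandit, because the informative allocations are out of reach. A learner who could save resource might reach them. Saving is worthless in this regime to someone who knows the cut-offs, so the benchmark does not change, and any gain is a gain in learning. How large can it be? The extreme case, a single budget that is never replenished, is among the extensions left open by Lattimore et al. (2014).

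Our main contribution is an answer with matching bounds. On the class $[1,2]^K$, which contains the original hard instances, a store of one unit gives regret
$$O\big(\sqrt{K\log\log n}+K\log^2K\big).$$
Conversely, every learner has worst-case regret $\Omega(\sqrt{K\log\log n}+K)$, however freely it may move resource through time. Thus the horizon in the bandit rate is replaced by its iterated logarithm. One unit is the exact threshold, since a store of capacity $b<1$ leaves regret $\Omega(\sqrt{(1-b)nK})$. The same arguments determine the minimax rate of the original model on $[1-n^{-1/2},1]^K$. For $K\ge3$, the two gap-dependent guarantees above are no better than $\sqrt n\log n$ on that class.

Budgets shared across time are the subject of bandits with knapsacks (Badanidiyuru et al., 2013; Kumar and Kleinberg, 2022), whose general guarantees do not exploit the vanishing noise. Other variants of the present problem have several resource types (Lattimore et al., 2015), different noise (Chen and Li, 2023), or censored rewards (Bachoc et al., 2025; Montanari et al., 2026). Iterated logarithms are known from posted pricing with a fixed valuation, where the regret is $\Theta(\log\log n)$ (Kleinberg and Leighton, 2003), and from testing with an unknown gap (Farrell, 1964; Jamieson et al., 2014).

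We borrow several ideas. The use of a failure as a certain lower bound on a cut-off is central to Dagan and Crammer (2018). Our bandit subroutine modifies MOSS (Audibert and Bubeck, 2009). Our lower bound starts with a pigeonhole argument over scales, as is familiar from testing with an unknown gap, and ends with the change of measure of Auer et al. (1995).

## 2 PRELIMINARIES

Throughout, $K\ge2$, the horizon $n\ge16$ is known, and outcomes are independent given the allocations. The learner has an initially empty *store* of capacity $b\in[0,\infty]$. In each time-step it may spend the new unit together with the contents of the store, and up to $b$ of the remainder is kept. The original model is $b=0$.

For the analysis we label the jobs so that $\nu_1\le\dots\le\nu_K$. We assume $\nu_1<\infty$, since otherwise the regret is zero. The *relative gap* of job $k$ is $d_k=1-\nu_1/\nu_k\in[0,1]$.

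The regret $R_n$ is the expected number of completions under the best policy for known $\nu$, minus that of the learner. A unit of resource yields at most $1/\nu_1$ completions in expectation, so
$$R_n\le\bar R_n:=n/\nu_1-\mathbb E[\text{number of completions}].$$
Equality holds if $\nu_1\ge1$. If $\nu\in[1-n^{-1/2},1]^K$, then giving $\nu_1$ to job 1 and the rest to job 2 earns at least $2-\nu_1\ge1/\nu_1-2/n$ per time-step. In that case $R_n\ge\bar R_n-2$.

An allocation of $x$ to job $k$ is called a *probe*. It fails with probability $p_k(x)=(1-x/\nu_k)_+$, and its *cost* is
$$r_k(x)=\frac{x}{\nu_1}-\min\Big\{1,\frac x{\nu_k}\Big\}=p_k(x)+\frac{x-\nu_1}{\nu_1}.\tag{1}$$
Then $\bar R_n$ is the expected total cost of the probes, plus $1/\nu_1$ for each unspent unit. We always have $r_k(x)\ge xd_k/\nu_1$, and
$$r_k(x)=xd_k/\nu_1\le d_k\le p_k(x)\qquad\text{if }x\le\nu_1.\tag{2}$$

The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

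## 3 OVERVIEW OF ALGORITHM

We describe the algorithm as a sequence of probes, and convert probes into feasible allocations in Section 7.

Suppose $\nu_1$ is known to lie in $[x,x+2w]$. A *batch* probes one job at $x$ until it fails or $\lceil1/w\rceil$ probes have been made. Its reward is 1 if there was no failure and 0 otherwise. Batches form a Bernoulli bandit in which both the gap and the cost of job $k$ are of order $\min\{1,d_k/w\}$. We run this bandit for $T$ batches, measure the cut-off of a good job with $T$ further batches, and halve the interval.

There are about $\log n$ halvings, so $T\approx\log\log n$ makes all the measurements reliable. Gaps double with each halving, so each job is expensive at only a few scales. This suggests a total cost of $\sqrt{KT}$. Three difficulties stand in the way.

First, different jobs may become distinguishable at different scales, and we cannot pay $\sqrt{KT}$ at each of them. We use an index policy under which the $k$th best arm is played at most $T/k$ times on average, and whose total regret over all scales is $O(\sqrt{KT})$.

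Second, a bad job must eventually be removed, but statistical evidence at confidence $1-1/\log n$ is too expensive. We instead make a very small number of probes at the top of the interval, where the best job cannot fail. Until such a probe catches it, a job that fails quickly is excused for increasingly long periods.

Third, the interval may lose $\nu_1$. The algorithm detects this and starts afresh.

For a sufficiently large absolute constant $C_0$, set
$$N=\Big\lceil C_0\Big(\log^4K+\frac{\log\log n}{K}\Big)\Big\rceil,\qquad T=KN,\qquad J=\lceil\log_2n\rceil+1.$$
An arm with $s$ plays and empirical mean $\hat\mu_{k,s}$ has index
$$U_k(s)=\hat\mu_{k,s}+\xi(s),\qquad \xi(s)=\frac2{\sqrt s}\max\Big\{\frac sN,\frac Ns\Big\}^{1/6},\qquad U_k(0)=\infty.$$
The *index policy* plays the arm of largest index, breaking ties by a uniformly random order drawn at the start.

**Algorithm 1: One run**

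*Input:* $\theta_0$ and $w_0>0$ with $[\theta_0-w_0,\theta_0+w_0]\subset[1/2,5/2]$.

For epochs $j=0,\dots,J-1$, let $w_j=2^{-j}w_0$, $h_j=\lceil1/w_j\rceil$ and $I_j=[x_j,y_j]=[\theta_j-w_j,\theta_j+w_j]$, and do the following.

1. **Dismissal.** Probe each remaining job at $y_j$ until it fails or $\lfloor1/(JT^6w_j)\rfloor$ probes have been made. Dismiss the jobs that fail for the rest of the run. *Stop* if no job remains.
2. **Attendance.** Let $S_j$ be the set of remaining jobs not excused from epoch $j$. If there are none, let $S_j$ contain all remaining jobs.
3. **Roll call.** Probe each $k\in S_j$ in turn at $x_j$ until it fails, and let $\tau_{k,j}$ be the number of probes this takes. *Stop* if the roll call is unfinished after $Th_j$ probes in total. Excuse $k$ from epoch $j+s$ for every $s\ge1$ with $\tau_{k,j}\le16^{-s}/(T^6w_j)$.
4. **Selection.** Run a fresh copy of the index policy on $S_j$ for $T$ batches, each of at most $h_j$ probes at $x_j$. Let $\kappa_j$ be the job played in a uniformly random one of these batches.
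5. **Measurement.** Play $T$ new batches of $\kappa_j$, with average reward $\hat\mu$, and put $\hat\nu_j=x_j\hat\mu^{-1/h_j}\in[x_j,\infty]$. *Stop* if $\hat\nu_j>\theta_j+3w_j/4$. Otherwise let $\theta_{j+1}$ be the point of $[\theta_j-w_j/2,\theta_j+w_j/2]$ nearest to $\hat\nu_j$.

The intervals $I_j$ are nested. When a run stops or finishes, the learner discards its data and begins another.

## 4 UPPER BOUNDS ON THE REGRET

We treat three settings.

**Case 1: A small store.** Here $b\ge1$ and $\nu\in[1,2]^K$. Our learner never keeps resource for longer than one time-step.

**Case 2: The whole scarce regime.** Here $b=\infty$ and $\nu\in[1,\infty]^K$. The bound also applies when all $n$ units are supplied at the start and never replenished.

**Case 3: The original model near the budget.** Here $b=0$ and $\nu\in[1-n^{-1/2},1]^K$. Any one job can be fully allocated, with almost nothing left over.

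**Theorem 1.** *In each of the three cases there is an algorithm such that, for every $\nu$ in the class,*
$$R_n\le C\big(\sqrt{K\log\log n}+K\log^2K\big).$$

Together with Theorem 8 below, this shows that the minimax regret in each case is $\Theta(\sqrt{K\log\log n})$ for large $n$ with $\log\log n\ge K\log^4K$. For all $K\le\sqrt n$ the two bounds differ by a factor $O(\log^2K)$.

Most of the work lies in analysing one run.

**Theorem 2.** *Algorithm 1 has the following properties.*

1. *If $\nu_1\in I_0$, its expected cost is $O(K\sqrt N)$.*
2. *If $\nu_1>y_0$, its expected cost is $O(T)$.*
3. *If $|\nu_1-\theta_0|\le w_0/2$, it makes at least $n$ probes with probability at least $1/2$.*

The constants in this theorem and its proof do not depend on $C_0\ge1$. We have $\log T=O(N^{1/4})$ and $\log J=O(T)$. For the finitely many constants $c$ that arise, a large $C_0$ also ensures that
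$$JT^2e^{-cT}\le1\qquad\text{and}\qquad Te^{-cN^{1/4}}\le1.\tag{3}$$

## 5 ESTIMATION

We first study a single epoch. Let $G_j$ be the event that epoch $j$ begins and $\nu_1\in I_j$. By nesting, $G_j\subset G_{j-1}$. Put
$$\varepsilon_{k,j}=\min\{1,d_k/w_j\}.$$
A batch on a job with cut-off $\nu\ge x_j$ has mean reward $f(\nu)=(x_j/\nu)^{h_j}$. Since $1/w_j\le h_j\le2/w_j$, $x_j\ge1/2$ and $x_j+3w_j\le4$,
$$f\ge e^{-12}\quad\text{and}\quad -f'\ge\frac{e^{-12}}{4w_j}\qquad\text{on }[x_j,x_j+3w_j].\tag{4}$$

**Lemma 3.** *On $G_j$ the following hold for every job $k$.*

1. *$|p_k(x)-d_k|\le4w_j$ for all $x\in I_j$.*
2. *The gap $g_{k,j}=f(\nu_1)-f(\nu_k)$ satisfies $c\,\varepsilon_{k,j}\le g_{k,j}\le2\varepsilon_{k,j}$.*
3. *A batch on job $k$ has expected cost at most $2\varepsilon_{k,j}$.*

*Proof.* The first claim follows from $1-x/\nu_k=d_k+(1-d_k)(\nu_1-x)/\nu_1$ and $\nu_1\ge1/2$. The second follows from (4) and $g_{k,j}=f(\nu_1)(1-(1-d_k)^{h_j})$. For the third, (2) shows that each probe costs at most $d_k$ and that the expected number of probes is at most $\min\{h_j,1/d_k\}$. ∎

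**Lemma 4.** *Suppose step 5 of epoch $j$ is reached and $\nu_1\ge x_j$. With conditional probability at least $1-2e^{-cT}$, both of the following hold.*

1. *$\hat\nu_j\ge\min\{\nu_1,y_j\}-w_j/8$.*
2. *If $\nu_1\le y_j$ and $\varepsilon_{\kappa_j,j}\le1/24$, then $|\hat\nu_j-\nu_1|\le w_j/4$.*

*Proof.* Write $\kappa=\kappa_j$. As $f(\hat\nu_j)=\hat\mu$, Hoeffding's inequality gives $|f(\hat\nu_j)-f(\nu_\kappa)|<e^{-12}/32$ with the stated probability. The first claim follows from (4), because $f$ is decreasing and $\nu_\kappa\ge\min\{\nu_1,y_j\}$. In the second,
$$\nu_\kappa-\nu_1=\frac{\nu_1d_\kappa}{1-d_\kappa}\le\frac{w_j}8.$$
So (4) applies on $[\nu_\kappa,\nu_\kappa+w_j/8]$ and gives $\hat\nu_j\le\nu_\kappa+w_j/8\le\nu_1+w_j/4$. ∎

The next lemma is proved in Appendix A. The factors $1/k$ and $2^{-|\{i:g_i<y\}|}$ are what allow its bounds to be summed over scales.

**Lemma 5.** *Run the index policy for $T$ rounds on at most $K$ Bernoulli arms with means $\mu_1\ge\mu_2\ge\cdots$. Let $T_k$ be the number of plays of arm $k$, and put $g_k=\mu_1-\mu_k$, $z_k=g_k\sqrt N$ and $Z=\mu_1-\max_i\min_{s\le T}U_i(s)$. Then:*

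1. *$\mathbb E\,T_k\le T/k$.*
2. *If $g_k>0$, then $\mathbb E[T_k\mathbf 1\{Z<g_k/2\}]\le CN(z_k^{-3/2}+z_k^{-3})$.*
3. *For $y>0$, $\mathbb P(Z\ge y)\le2^{-|\{i:\,g_i<y\}|}\exp\big(-(y\sqrt N)^{1/2}\big)$.*

## 6 PROOF OF THEOREM 2

We show that good jobs almost always attend while bad jobs rarely do. We then bound the cost of the epochs whose interval contains $\nu_1$, and finally the cost of the others. Quantities belonging to steps that are never reached are taken to be zero or empty.

Let $E_j$ be the event that some job with $d_k\le w_j$ is excused from epoch $j$, or has been dismissed by the end of step 1 of that epoch. Fix such a job and an epoch $i\le j$. On $G_i$ each of its probes in epoch $i$ fails with probability at most $5w_i$, by Lemma 3. Hence it is dismissed in that epoch with probability at most $5/(JT^6)$, and
$$\mathbb P(G_i\text{ and roll call }i\text{ excuses }k\text{ from epoch }i+s)\le5\cdot16^{-s}/T^6.\tag{5}$$
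Summing over $i$ and $k$ gives
$$\mathbb P(G_j\cap E_j)\le6K/T^6.\tag{6}$$
On $G_j\setminus E_j$, the set $S_j$ contains every job with $d_k\le w_j$, including job 1, and it contains no excused job.

Let $\Lambda=4JT^7$, so that $\log\Lambda=O(T)$. Suppose $d_k\ge\Lambda w_j$. Then $w_j\le1/\Lambda$, so step 1 allows at least $1/(2JT^6w_j)$ probes. On $G_j$ each fails with probability at least $d_k/2$. Therefore
$$\mathbb P(G_j,\ k\in S_j)\le e^{-T}\qquad\text{if }d_k\ge\Lambda w_j.\tag{7}$$

**Lemma 6.** *Let $W_j=\sum_{k\in S_j}\varepsilon_{k,j}$. Then*
$$\sum_j\mathbb E[\mathbf 1_{G_j\cap E_j}W_j]=O(1/T)\qquad\text{and}\qquad\sum_j\mathbb E[\mathbf 1_{G_j}W_j]=O(K\log T).$$

*Proof.* Fix a job with $d_k>0$. Over the epochs with $w_j\ge d_k$, the numbers $\varepsilon_{k,j}$ sum to at most 2. By (7), the epochs with $w_j\le d_k/\Lambda$ contribute at most $Je^{-T}$. There are $O(T)$ other epochs, which we call *intermediate*. By (6) and (3), the first sum is at most
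$$K\big(CT\cdot6K/T^6+Je^{-T}\big)=O(1/T).$$

For the second sum it remains to count the intermediate epochs in which $G_j$ holds, $k\in S_j$, and $k$ is not excused. Number the intermediate epochs $m=0,1,\dots$, so that $d_k>2^mw_j$. In a counted epoch, each roll-call probe of $k$ fails with probability at least $d_k$. With $s=\lfloor m/8\rfloor$, Markov's inequality bounds the probability of needing more than $16^{-s}/(T^6w_j)$ probes by
$$T^616^sw_j/d_k\le T^62^{-m/2}.$$
This is at most $1/2$ once $m\ge12\log_2T+2$.

From then on, each counted epoch is followed, with conditional probability at least $1/2$, by $\lfloor m/8\rfloor$ epochs that are not counted. A range $M\le m\le M+\lfloor M/8\rfloor$ therefore contains at most two counted epochs in expectation. Since $m=O(T)$, we need only $O(\log T)$ such ranges. ∎

**Lemma 7.** *Let $T_{k,j}$ be the number of batches of job $k$ in step 4 of epoch $j$. Then*
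$$\sum_j\mathbb E\Big[\mathbf 1_{G_j}\sum_k\varepsilon_{k,j}T_{k,j}\Big]=O(K\sqrt N).$$

*Proof.* The inner sum is at most $TW_j$, so the events $E_j$ contribute $O(1)$ by Lemma 6. On $G_j\setminus E_j$ we condition on the history before step 4 and apply Lemma 5, writing $Z_j$ for its variable $Z$. Since job 1 attends, the bandit gaps are the $g_{k,j}$ of Lemma 3.

*Terms with $Z_j<g_{k,j}/2$.* If $d_k>w_j$, then $\varepsilon_{k,j}=1$ and Lemma 5(2) bounds the term by $CN^{1/4}$. By Lemma 6, these terms total $O(KN^{1/4}\log T)=O(K\sqrt N)$.

If $0<d_k\le w_j$, then jobs $1,\dots,k$ all attend. With $z=\sqrt N\,d_k/w_j$, parts 1 and 2 of Lemma 5 bound the term by
$$C\sqrt N\min\{zK/k,\ z^{-1/2}+z^{-2}\}.$$
The value of $z$ doubles in each epoch. Splitting the sum over $j$ at $z=(k/K)^{1/3}$ gives $C\sqrt N(K/k)^{2/3}$. The sum of this over $k$ is $O(K\sqrt N)$.

*Terms with $Z_j\ge g_{k,j}/2$.* Their sum is at most $T$ times the largest $\varepsilon_{k,j}$ involved. By Lemma 5(3) and (3), jobs with $d_k>w_j$ contribute at most $Te^{-cN^{1/4}}W_j\le W_j$ in expectation, and Lemma 6 applies.

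For the other jobs, let $\mathcal D$ be the set of $D\in2^{\mathbb Z}$ such that some $d_k$ lies in $[D,2D)$. If $d_k\in[D,2D)$ and $d_k\le w_j$, then $\varepsilon_{k,j}\le2D/w_j$ and $g_{k,j}/2\ge c_1D/w_j$ for an absolute $c_1\in(0,1]$. Let $\rho(D)$ be the number of jobs with $d_i<c_1D/2$. These all attend and have $g_{i,j}<c_1D/w_j$. By Lemma 5(3), the class $D$ contributes at most
$$T\sum_j\frac{2D}{w_j}\,2^{-\rho(D)}\exp\Big(-\big(c_1D\sqrt N/w_j\big)^{1/2}\Big)\le\frac{CT}{\sqrt N}\,2^{-\rho(D)}.$$
The $m$th smallest member of $\mathcal D$ has $\rho(D)\ge m-C$. Hence the sum over $\mathcal D$ is $O(T/\sqrt N)=O(K\sqrt N)$. ∎

**Epochs whose interval contains $\nu_1$.** Step 1 produces at most $K$ failures in the whole run. In each epoch it makes at most $K/(JT^6w_j)$ probes, each with $(y_j-\nu_1)/\nu_1\le4w_j$. By (1), its total expected cost is $O(K)$.

By (2), job $k$ costs at most $\min\{1,2Td_k/w_j\}$ in expectation in a roll call. Over the epochs with $w_j\ge d_k$ this sums to $O(\log T)$. In the other epochs it is at most $\varepsilon_{k,j}$, so Lemma 6 applies. Roll calls therefore cost $O(K\log T)$.

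By the choice of $\kappa_j$,
$$T\,\mathbb E[\mathbf 1_{G_j}\varepsilon_{\kappa_j,j}]=\mathbb E\Big[\mathbf 1_{G_j}\sum_k\varepsilon_{k,j}T_{k,j}\Big].\tag{8}$$
Lemmas 3 and 7 now bound the cost of steps 4 and 5 by $O(K\sqrt N)$.

**Losing the cut-off.** Let $F_j$ be the event that $G_j$ holds, $\hat\nu_j$ is computed, and $|\hat\nu_j-\nu_1|>w_j/4$. The interval $I_{j+1}$ contains every point of $I_j$ within $w_j/2$ of $\hat\nu_j$. So $\nu_1\in I_j\setminus I_{j+1}$ is possible only on $F_j$. By Lemma 4,
$$\mathbb P(F_j)\le\mathbb P(G_j,\ \varepsilon_{\kappa_j,j}>1/24)+2e^{-cT}.$$
Markov's inequality, (8), Lemma 7 and (3) give
$$\sum_j\mathbb P(F_j)=O(N^{-1/2}).\tag{9}$$
Only $O(KT)$ epochs have a job with $w_j/24<d_k<\Lambda w_j$. In every other epoch, (7) gives $\mathbb P(F_j)\le Ke^{-T}+2e^{-cT}$. Using (3) again,
$$\sum_j\sqrt{\mathbb P(F_j)}=O(T^2).\tag{10}$$

**Intervals below the cut-off.** Once $y_j<\nu_1$, all further probes are below $\nu_1$. An epoch contains at most $4T$ failures, so by (2) its expected cost is at most $4T$. By Lemma 4(1), each such epoch stops the run with probability at least $1/2$. The remaining expected cost is therefore at most $8T$, which proves part 2. When $\nu_1\in I_0$, (9) shows that these epochs contribute $O(T/\sqrt N)=O(K\sqrt N)$.

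**Intervals above the cut-off.** Suppose $G_j$ holds and $x_{j+1}>\nu_1$. Epoch $j+1+s$ has at most $4T$ failures and at most $4Th_{j+1+s}$ probes. Each probe lies in $I_j$ and so has $(x-\nu_1)/\nu_1\le4w_j$. By (1), this epoch has conditional expected cost $O(T2^s)$.

Job 1 has not been dismissed, and after epoch $j$ it cannot fail. Hence the run stops at the next roll call that job 1 attends. For $s\ge1$, epoch $j+1+s$ can therefore begin only if a roll call $i\le j$ excused job 1 from epoch $j+s$. By (5), the probability of this together with $G_j$ is at most $6\cdot16^{-s}/T^6$.

The event $F_j$ must also occur. Since $\mathbb P(A\cap A')\le\sqrt{\mathbb P(A)\mathbb P(A')}$, the total expected cost of these epochs is at most
$$CT\sum_j\mathbb P(F_j)+CT\sum_j\sqrt{\mathbb P(F_j)}\sum_{s\ge1}\frac{2^s4^{-s}}{T^3}=O(K\sqrt N),$$
by (9) and (10). This completes part 1.

**Length of the run.** Suppose $|\nu_1-\theta_j|\le w_j/2$. Job 1 is not dismissed, so step 1 does not stop the run. Each roll-call probe fails with probability at least $w_j/5$, and at most $K\le T/10$ failures are needed. By the Chernoff bound, step 3 stops the run with probability at most $e^{-T/40}$. Outside $F_j$, step 5 does not stop the run either, and $|\nu_1-\theta_{j+1}|\le w_{j+1}/2$.

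By induction and (9), all epochs are completed with probability at least $1-O(N^{-1/2})-Je^{-T/40}$. This is at least $1/2$ for large $C_0$. In that event $\hat\nu_{J-1}$ is finite, so some batch ran for its full length $h_{J-1}\ge n$. This proves part 3. ∎

## 7 INITIALISATION

To prove Theorem 1 we choose the starting interval and turn probes into allocations. Runs are independent and identically distributed, and costs are non-negative. If a run makes at least $n$ probes with probability at least $1/4$, then the first $n$ probes cost in expectation at most four times as much as one run. Also
$$K\sqrt N=O\big(\sqrt{K\log\log n}+K\log^2K\big).$$

We use two substitutions, both of which preserve the law of the reported outcome.

- A probe above a known upper bound on all the cut-offs is made at that bound instead. This lowers its cost.
- If $\nu_1\ge1$, a probe at $x<1$ is made at 1, and a success is reported as a failure with probability $1-x$. By (2), this multiplies its cost by $1/x$.

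**Case 1.** Take $\theta_0=3/2$ and $w_0=1$. After the substitutions, every probe has $x\in[1,2]$. We spend two time-steps on it. In the first we give $2-x$ to the job, ignore the outcome, and store $x-1$. In the second we give it $x$. The first allocation costs $(2-x)d_k/\nu_1\le r_k(x)$. Hence $R_n$ is at most one plus four times the expected cost of the first $n$ probes, and Theorem 2 applies.

**Case 2.** Before each run we find the scale of $\nu_1$. Let $m=\lceil2\log_2T\rceil$. For $x=1,\sqrt2,2,\dots$, probe every job $m$ times at $x$. At the first $x$ where some job never fails, return $\lambda=x/\sqrt2$.

We always have $\lambda<\nu_1$, since either $\lambda<1$ or job 1 failed at $\lambda$. A probe costs at most $x/\nu_1$, so the search costs $O(K\log T)$. Summing over the trial values below $\nu_1/\sqrt2$,
$$\mathbb P(\nu_1>2\lambda)\le K\sum_{x<\nu_1/\sqrt2}(x/\nu_1)^m\le2K\,2^{-m/2}\le2/N.$$
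Costs and failure probabilities do not depend on the unit of resource. We run Algorithm 1 in units of $\lambda$, with $\theta_0=3/2$ and $w_0=1$. By Theorem 2, the search and the run together cost $O(K\log T+K\sqrt N+T/N)=O(K\sqrt N)$. They make at least $n$ probes with probability at least $1/4$.

In the original units every probe exceeds $1/3$, so raising the small ones to 1 costs at most a factor of 3. We execute each probe as soon as enough resource has accumulated. At the horizon, any unspent resource is less than the size $x$ of a pending probe, which is among the first $n$. This adds at most $x/\nu_1\le1+r_k(x)$ to the regret, and the bound follows.

**Case 3.** With $\gamma=n^{-1/2}$, take $\theta_0=1-\gamma/2$ and $w_0=\gamma$. After the first substitution, every probe lies in $[1-3\gamma/2,1]$. We make one probe per time-step and give the remainder to any other job. Since $d_k\le\gamma$ and $\nu_1\ge3/4$, the remainder costs at most $2\gamma^2$ per time-step, or 2 in total. Theorem 2 applies, and the proof of Theorem 1 is complete. ∎

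## 8 MINIMAX LOWER BOUNDS

The next theorem assumes only that the learner spends at most $n$ units in total. It holds in every window of width $n^{-1/2}$.

**Theorem 8.** *There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $2\le K\le\sqrt n$, $\gamma=n^{-1/2}$ and $[a,a+\gamma]\subset[1/2,2]$. For every algorithm that spends at most $n$ units, there is a $\nu\in[a,a+\gamma]^K$ with*
$$\bar R_n\ge c\big(\sqrt{K\log\log n}+K\big).$$

Taking $a=1$ gives this bound for $R_n$ in Cases 1 and 2. Taking $a=1-\gamma$ and using $R_n\ge\bar R_n-2$ gives it in Case 3.

The idea is as follows. When all cut-offs are equal, a learner with small regret wastes almost nothing at some time scale $t$. To be so careful, it must stay about $(\log\log n)/t$ below the cut-off. At that distance the outcomes are too noisy to reveal a job that is better by about $\sqrt{K\log\log n}/t$.

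*Proof.* We treat simultaneous allocations as consecutive probes. Any probe larger than 2 is reduced to 2, and all unspent resource is spent at the end in probes of size at most 1. These changes cannot increase $\bar R_n$, which now equals the expected total cost. Let $R$ be its supremum over $[a,a+\gamma]^K$.

Write $\mathbb P_\theta$ for the law when all cut-offs equal $\theta$. Write $\mathbb P_{\theta,k}$ for the law when the cut-off of job $k$ is lowered to $\theta-\delta$, with $\delta$ chosen below. Under $\mathbb P_{\theta,k}$, each unit given to another job costs at least $\delta/4$.

**Step 0: the term $K$.** Take $\theta=a+\gamma$ and $\delta=K/(16n)\le\gamma$. The success probabilities of a probe $x$ on job $k$ differ by at most $4x\delta$ under the two laws. By coupling, the total variation distance between $\mathbb P_\theta$ and $\mathbb P_{\theta,k}$, averaged over $k$, is at most $4\delta n/K=1/4$.

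At least half the jobs receive at most $n/2$ units. So for some $k$, job $k$ receives at most $n/2$ with $\mathbb P_{\theta,k}$-probability at least $1/4$. This gives $R\ge K/512$.

Put $L=\log\log n$. We may now assume $K\le L$ and $R\le L$, since otherwise the theorem follows.

**Step 1: a scale with little waste.** Let $B=\lceil L^2\rceil$, and let $t$ range over the powers of $B$ in $[n^{2/3},n]$. For large $n$ there are at least $e^L/(4\log B)$ of these.

*Stage $t$* consists of the probes that begin when less than $t$ has been spent. Their total size lies between $t$ and $2t$. A probe in the stage is *early* if it begins when less than $t/B$ has been spent, and *late* otherwise. Define
$$Y_t(v)=\mathbb E_v\sum_{\text{late probes }x}(x-v)_+.$$
The late probes of different stages are disjoint, so (1) gives $\sum_tY_t(v)\le2R$. We can therefore fix $t$ such that $Y_t$ has average at most $8Le^{-L}\log B$ over $[a,a+\gamma]$.

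Let $u=\alpha L/t$, where $\alpha=10^{-4}$. Since $u=o(\gamma)$, intervals of length $3u$ with disjoint interiors cover at least half of the window. For one of them, say $[\theta-3u,\theta]$,
$$\text{the average of }Y_t\text{ over }V=[\theta-3u,\theta-2u]\text{ is at most }48Le^{-L}\log B.\tag{11}$$

From here on we consider only stage $t$. It contains at most $4t$ probes of size at least $\theta-3u$, and at most $4t/B$ of these are early. Under $\mathbb P_\theta$, each fails with probability at most $6u$.

**Step 2: the learner keeps its distance.** Call a probe *high* if it exceeds $\theta-u$. Let $H$ be the event that at least $m=\lceil t/B\rceil$ late probes are high. We claim that $\mathbb P_\theta(H)<1/2$. Suppose not.

Put $\eta=u/B$. For $v\in V$, let $H_v$ be the event that at least $m$ late probes exceed $v+\eta$, and that no probe of size at least $v$ fails up to and including the $m$th of them. On $H\setminus H_v$ there is a failure at one of the following:

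- an early probe of size at least $v$;
- one of the first $m$ late probes above $v+\eta$;
- a probe in $[v,v+\eta]$.

A given probe lies in $[v,v+\eta]$ for at most a fraction $\eta/u$ of the $v\in V$. Thus the average of $\mathbb P_\theta(H\setminus H_v)$ over $V$ is at most
$$6u\,(4t/B+m+4t\eta/u)\le60\alpha L/B=o(1).$$
Consequently $\mathbb P_\theta(H_v)\ge1/4$ on at least three quarters of $V$.

We cannot pass directly from $\mathbb P_\theta$ to $\mathbb P_v$, since their relative entropy may be infinite. Let $\mathbb Q_v$ answer probes smaller than $v$ as $\mathbb P_v$ does, and all other probes as $\mathbb P_\theta$ does. By the chain rule,
$$\mathrm{KL}(\mathbb P_\theta,\mathbb Q_v)=\mathbb E_\theta\sum_{\text{probes }x<v}\mathrm{kl}(x/\theta,\,x/v),$$
where $\mathrm{kl}$ is the Bernoulli relative entropy. With $q=1-x/\theta$ and $q'=1-x/v$, the summand is at most $q\log(q/q')$, and $q/q'\le(\theta-x)/(v-x)$.

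If $x\le\theta-6u$, then $q/q'\le2$, and the summand is at most $2(q-q')\le24xu$. If $x>\theta-6u$, then $x\ge1/4$, and the summand is at most $12u\log(6u/(v-x))$. Counting it as zero when $v\le x$, its average over $V$ is at most
$$12\int_0^u\log\frac{6u}{y}\,dy\le36u\le144xu.$$
So the average divergence is at most $288ut=288\alpha L$. The divergence is therefore at most $1152\alpha L$ on three quarters of $V$.

Both bounds hold on at least half of $V$. There, inequality (13) of the appendix gives
$$\mathbb Q_v(H_v)\ge\exp\big(-4(1152\alpha L+\log2)\big)\ge e^{-L/2}/16.$$
Next, $\mathbb P_v(H_v)\ge\mathbb Q_v(H_v)$. To see this, consider a history in $H_v$, ending at the $m$th late probe above $v+\eta$. Its outcomes at sizes below $v$ are equally likely under both laws. All its other outcomes are successes, which have probability one under $\mathbb P_v$.

On $H_v$ the late probes exceed $v$ by at least $m\eta$ in total. Thus, on half of $V$,
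$$Y_t(v)\ge m\eta\,\mathbb P_v(H_v)\ge\frac{\alpha Le^{-L/2}}{16B^2}.$$
For large $n$ this contradicts (11), and the claim is proved.

**Step 3: hiding a better job.** Let $\beta=1/200$ and $\delta=\beta\sqrt{Ku/t}$. Since $K\le L$, we have $\delta\le u/2$. Let $\mathbb Q_{\theta,k}$ answer high probes as $\mathbb P_\theta$ does, and other probes as $\mathbb P_{\theta,k}$ does. For $x\le\theta-u$, the $\chi^2$ bound in (13) gives
$$\mathrm{kl}\Big(\frac x\theta,\frac x{\theta-\delta}\Big)\le\frac{x\delta^2}{\theta^2(\theta-\delta-x)}\le\frac{8x\delta^2}u.$$
Only probes of job $k$ contribute to $\mathrm{KL}(\mathbb P_\theta,\mathbb Q_{\theta,k})$, so its average over $k$ is at most $16t\delta^2/(uK)=16\beta^2$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $3\beta$.

Let $A_k$ be the event that $H$ fails and job $k$ receives at most half of the resource spent in the stage. By Step 2, the average of $\mathbb P_\theta(A_k)$ over $k$ is at least $1/4$.

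On $A_k$ there are at most $6t/B$ high probes. Couple $\mathbb Q_{\theta,k}$ and $\mathbb P_{\theta,k}$ so that they can first disagree only at a high probe, with probability at most $2\delta$ at each. Then for some $k$,
$$\mathbb P_{\theta,k}(A_k)\ge\frac14-3\beta-\frac{12\delta t}B\ge\frac18,$$
where we used $\delta t\le L$ and took $n$ large. On $A_k$ the other jobs receive at least $t/2$ units. Hence
$$R\ge\frac18\cdot\frac t2\cdot\frac\delta4=\frac\beta{64}\sqrt{Kut}.\tag{12}$$
Substituting $ut=\alpha L$ completes the proof. ∎

The last step also shows that the store in Case 1 cannot be made smaller.

**Proposition 9.** *If $b<1$ and $K\le(1-b)n$, then every algorithm has $R_n\ge c\sqrt{(1-b)nK}$ for some $\nu\in[1,2]^K$.*

*Proof.* Repeat Step 3 with $\theta=2$, $u=1-b$ and $t=n$. The hypothesis ensures $\delta\le u/2$. No allocation exceeds $1+b=\theta-u$, so there are no high probes, and both $H$ and the coupling error can be dropped. The result is (12). ∎

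When $\nu_1\ge1$, giving each unit to a single job chosen by MOSS has regret $O(\sqrt{nK})$ (Audibert and Bubeck, 2009). So this is the minimax order on $[1,2]^K$ for every fixed $b<1$.

## 9 CONCLUSIONS

In the scarce regime, the $\sqrt{nK}$ barrier depends on resource perishing before the learner can reach a cut-off. On the original hard class, one unit of storage lowers the minimax regret to $\sqrt{K\log\log n}$, and no further freedom to move resource improves the order. The same rate is present in the original model when the cut-offs lie just below the budget.

Several questions remain. Our additive terms, $K$ and $K\log^2K$, do not match, which matters when $K\log^4K$ exceeds $\log\log n$. We have not determined the rate when $b$ tends to one with $n$, or the value of storage when several jobs can be fully allocated at once. Finally, the algorithm uses the horizon and its constants are large, so a practical anytime version would be of interest.

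## A TECHNICAL INEQUALITIES

We use Hoeffding's maximal inequality (Hoeffding, 1963). If $X_1,X_2,\dots\in[0,1]$ are independent with mean $\mu$, then for $y\ge0$,
$$\mathbb P\Big(\exists s\le M:\ \sum_{i\le s}(\mu-X_i)\ge y\Big)\le e^{-2y^2/M}.$$
We also use the standard bounds
$$\mathrm{kl}(p,p')\le\frac{(p-p')^2}{p'(1-p')},\qquad \mathrm{KL}(\mathbb P,\mathbb Q)\ge\mathbb P(A)\log\frac1{\mathbb Q(A)}-\log2.\tag{13}$$
The second holds for every event $A$, by data processing.

*Proof of Lemma 5.* Generate the reward sequences of the arms independently in advance.

*Part 1.* We use the running-minimum description of an index policy, familiar from the theory of Gittins indices (Weber, 1992). Label play $s+1$ of arm $k$ by $\min_{s'\le s}U_k(s')$, and compare equal labels by the tie-breaking order.

Plays occur in decreasing order of label. Indeed, suppose a play of $k$ has a larger label than a play of $i$. Until that play of $k$ is made, the index of $k$ is at least its label. So arm $i$ cannot get past the count at which its own smaller label is attained.

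Thus $T_k$ is the number of the $T$ largest labels that belong to $k$. It is non-decreasing in the rewards of $k$ and non-increasing in those of every other arm. For $i<k$, exchange the means of $i$ and $k$ under a monotone coupling. This can only increase $T_k$, and by symmetry it gives $T_k$ the original law of $T_i$. Hence $\mathbb E\,T_k\le\mathbb E\,T_i$ for all $i\le k$, and the claim follows from $\sum_iT_i=T$.

*Part 2.* Write $g=g_k$ and $z=z_k$. If $Z<g/2$, then in every round some arm has index above $\mu_k+g/2$. Therefore
$$T_k\mathbf 1\{Z<g/2\}\le1+|\{s\ge1:\xi(s)>g/4\}|+\sum_{s\ge1}\mathbf 1\{\hat\mu_{k,s}>\mu_k+g/4\}.$$
The middle term is at most $N\max\{(8/z)^{3/2},(8/z)^3\}$. The last has expectation at most $8/g^2=8N/z^2$. Finally, $z^{-2}\le z^{-3/2}+z^{-3}$, and $1\le Nz^{-3/2}$ because $z\le\sqrt N$.

*Part 3.* Fix an arm $i$ and $y\ge0$, and put $z=y\sqrt N$. For $v\in2^{\mathbb Z}$ let $\phi(v)=\max\{v,1/v\}^{1/3}$. The function $s\xi(s)$ is increasing, so the maximal inequality gives
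$$\mathbb P\big(\exists s\in[vN,2vN):\ U_i(s)\le\mu_i-y\big)\le e^{-vN(\xi(vN)+y)^2}\le e^{-4\phi(v)-vz^2}.$$
Considering $v\le z^{-3/2}$ and $v>z^{-3/2}$ separately shows that $\phi(v)+vz^2\ge\sqrt z$. Since $\sum_{m\in\mathbb Z}\exp(-3\cdot2^{|m|/3})<1/2$, we obtain
$$\mathbb P\big(\exists s\ge1:\ U_i(s)\le\mu_i-y\big)\le\tfrac12e^{-\sqrt z}.$$
The event $Z\ge y$ requires the index of arm 1 to fall to $\mu_1-y$ or lower. It also requires the index of every other arm with $g_i<y$ to fall below its own mean. These events are independent, and multiplying their bounds proves the claim. ∎

## B TABLE OF NOTATION

| Symbol | Meaning |
|---|---|
| $b$ | capacity of the store |
| $d_k$ | relative gap $1-\nu_1/\nu_k$ |
| $p_k(x)$, $r_k(x)$ | failure probability and cost of a probe |
| $J$ | number of epochs in a complete run |
| $T=KN$ | batches in each selection or measurement step |
| $I_j=[x_j,y_j]$ | interval of epoch $j$, with midpoint $\theta_j$ and half-width $w_j$ |
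| $h_j$ | maximum length of a batch |
| $S_j$, $\kappa_j$ | attending jobs and measured job |
| $\varepsilon_{k,j}$ | rescaled gap $\min\{1,d_k/w_j\}$ |
| $G_j$ | epoch $j$ begins with $\nu_1\in I_j$ |
| $E_j$ | a job with $d_k\le w_j$ is excused or dismissed |
| $F_j$ | $G_j$ holds and the measurement errs by more than $w_j/4$ |
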